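# On a Short Proof of Acceleration for Sinkhorn and Greenkhorn Iterations in Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof that accelerated row and column scaling solves the optimal transport (OT) problem with $n$ atoms, to additive accuracy $\varepsilon$, in $\mathcal O(n^2\|C\|_\infty\log(n)/\varepsilon)$ arithmetic operations. This implies the bounds $\widetilde{\mathcal O}(n^{7/3}/\varepsilon)$ and $\widetilde{\mathcal O}(n^{5/2}/\varepsilon^{3/2})$ stated by Lin, Ho and Jordan in 2019. The algorithm is deterministic, and each iteration consists of one Sinkhorn pass and one clipped vector update. The proof telescopes the sum of two short inequalities. A variant with greedy single-row and single-column updates has the same complexity. We also show that some change of algorithm is necessary, because the hybrid Sinkhorn algorithm printed in 2019 does not satisfy its stated bound.

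## 1 Introduction

Matrix scaling has been a standard tool for computational OT since the work of Cuturi [9]. Altschuler, Weed and Rigollet [3] proved that the Sinkhorn algorithm approximates OT in near-linear time, and introduced its greedy counterpart, Greenkhorn. Both algorithms have complexity $\widetilde{\mathcal O}(n^2/\varepsilon^2)$ [10, 17].

Lin, Ho and Jordan [16] sought to accelerate these algorithms. Their main result (Theorems 5.2 and 5.4) states that accelerated scaling finds an exactly feasible, $\varepsilon$-optimal plan within the first of the following operation counts. Their Theorems 3.4 and 4.4 state the second:

$$\mathcal O\left(\frac{n^{7/3}\|C\|_\infty^{3/2}\sqrt{\log n}}{\varepsilon}\right),\qquad \mathcal O\left(\frac{n^{5/2}\|C\|_\infty^{2}\sqrt{\log n}}{\varepsilon^{3/2}}\right).\tag{1}$$

The proofs rest on a global quadratic upper bound for the dual objective [16, (8)], which fails because that objective grows exponentially. The journal version [17] gives the weaker bound $\widetilde{\mathcal O}(n^{7/3}/\varepsilon^{4/3})$. More recently, Chen and Xu [7] obtained a global accelerated rate for a Sinkhorn variant, assuming a bound on its restarts.

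Other methods are known to reach $\widetilde{\mathcal O}(n^2/\varepsilon)$. The reductions in [5, 19] call packing or second-order matrix scaling solvers. The augmenting-path method of [14] has an additional term of order $n/\varepsilon^2$. Jambulapati, Sidford and Tian [12] use area convexity, and Jambulapati and Tian [13] streamline that approach to obtain the same order of complexity as we do. Their proof combines a nonseparable regularizer, an extragradient scheme, and an auxiliary sequence that pays for inexact proximal steps. Li et al. [15] analyze an entropy-regularized extragradient method by controlling its dual trajectory; see also [6].

Our contribution is thus the simplicity of the argument, and the fact that it applies to scaling iterations.

1. We prove that $T$ modified Sinkhorn iterations give error at most $\|C\|_\infty(\log n+1/4)/T$, which implies both bounds in (1). The only tools are Jensen's inequality and the expansion of a square. There is no smoothness estimate, bound on dual solutions, perturbation of marginals, extragradient step or inner solver.
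2. We obtain the same order of complexity with greedy updates of one row or column at a time. Unlike in Greenkhorn, each row and column is chosen once per round.

We prove the complexity claim of [16] for the same inputs and output guarantee, but with different algorithms. Appendix A shows that Theorems 3.4 and 5.2 of [16] are false for the algorithms as printed.

The closest earlier iteration is the proximal point method IPOT of Xie et al. [21] with one inner Sinkhorn pass. Chin and Schiffer [8] identify it with Bregman Douglas–Rachford splitting [18], whose convergence is studied in [4]. Our iteration differs from it only in the multiplier update. Hou and Toh [11] study a related method with a relaxed logarithmic update.

Several ideas in the analysis also have precedents. A potential made of relative entropy and a squared multiplier distance appears in the Bregman ADMM of Wang and Banerjee [20]. Bounded multipliers for OT appear in [12], and clipping and weighting by the marginals in [15]. Paying for the error of a gradient step with the progress of a descent step is the principle of linear coupling [2], which was applied to matrix scaling in [1]. What shortens the proof here is the increment $(p-q)/(p+q)$ in Lemma 2.2. Its error is covered by the progress of one Sinkhorn pass, however far the current marginal $p$ is from its target $q$.

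**Organization.** Section 2 states the problem and proves two elementary lemmas. Section 3 completes the proof of the main theorem. Section 4 treats greedy updates, and Section 5 concludes. Appendix A contains the counterexample and is not used elsewhere.

**Notation.** The vectors of row and column sums of $X$ are $r(X)$ and $l(X)$. Quotients, logarithms and square roots of arrays are entrywise. We write $t_+=\max\{t,0\}$ and $\|C\|_\infty=\max_{ij}|C_{ij}|$, and $\|\cdot\|$ is the Euclidean norm. The map $\Pi_\Lambda$ clips each coordinate to a box $\Lambda$. For positive vectors $p,q$, set

$$|x|_q^2:=\sum_s q_sx_s^2,\qquad \chi(p,q):=\sum_s\frac{(p_s-q_s)^2}{p_s+q_s}.$$

As in [16], an exponential or a logarithm counts as one operation.

## 2 Problem Setup

### 2.1 Approximate OT

Let $n\ge2$, let $C\in\mathbb R_+^{n\times n}$ be nonzero, and let $r,l$ be probability vectors. A *transportation plan* is a matrix $X\ge0$ with $r(X)=r$ and $l(X)=l$. Fix a plan $X^*$ minimizing $\langle C,X\rangle$. We seek a plan $\hat X$ with

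$$\langle C,\hat X\rangle\le\langle C,X^*\rangle+\varepsilon.\tag{2}$$

We assume $\varepsilon\le\|C\|_\infty$, since otherwise $rl^\top$ satisfies (2). We also assume $r,l>0$. Rows and columns of zero mass can be deleted, and all arguments apply unchanged to the remaining rectangular matrix. Put $\bar C:=C/\|C\|_\infty$.

For arrays $a\ge0$ and $b>0$, the relative entropy is

$$\rho(a,b):=\sum_s\Big(b_s-a_s+a_s\log\frac{a_s}{b_s}\Big)\ \ge\ 0,$$

where $0\log0=0$. Since $X^*_{ij}\le r_i$, we have

$$\rho(X^*,rl^\top)\le\sum_j l_j\log(1/l_j)\le\log n.\tag{3}$$

### 2.2 Two basic properties

The first lemma is the rounding procedure of [3], with a one-sided error bound.

**Lemma 2.1.** *From any positive matrix $X$, one can compute in $\mathcal O(n^2)$ operations a transportation plan $\mathrm{Round}(X)$ such that*

$$\langle\bar C,\mathrm{Round}(X)\rangle\le\langle\bar C,X\rangle+\sum_i(r_i-r_i(X))_++\sum_j(l_j(X)-l_j)_+.$$

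*Proof.* Scale each row whose sum exceeds $r_i$ down to $r_i$. The total mass is now $1-\sum_i(r_i-r_i(X))_+$. Next scale each column whose sum exceeds $l_j$ down to $l_j$, which removes mass at most $\sum_j(l_j(X)-l_j)_+$. Call the result $F$, so that $F\le X$.

The vectors $a=r-r(F)$ and $b=l-l(F)$ are nonnegative. They have the same total $m$, which is at most the sum of the two error terms. Return $F+ab^\top/m$, or $F$ if $m=0$. This is a plan, and the added matrix has $\bar C$-cost at most $m$. □

The second lemma describes the multiplier update.

**Lemma 2.2.** *Let $\Lambda$ be a product of closed intervals of length one, let $\lambda,z\in\Lambda$, and let $p,q$ be positive vectors. Then $\lambda^+:=\Pi_\Lambda\big(\lambda+\frac{p-q}{p+q}\big)$ satisfies*

$$\langle p-q,z-\lambda\rangle\le|z-\lambda|_q^2-|z-\lambda^+|_q^2+2\chi(p,q).$$

*Proof.* It suffices to treat one coordinate. Put $w=z-\lambda\le1$ and $g=(p-q)/(p+q)$. Then $p-q=2qg+(p+q)g^2$, so

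$$(p-q)w=q\big[w^2-(w-g)^2\big]+qg^2+(p+q)g^2w.$$

Each of the last two terms is at most $(p+q)g^2=\chi(p,q)$. Clipping does not increase the distance to $z$, so $(w-g)^2\ge(z-\lambda^+)^2$. □

## 3 Clipped Sinkhorn: An Accelerated Sinkhorn Algorithm

Algorithm 1 keeps a price $v_j\in[0,1]$ for each column, and raises it when the column receives too much mass. Replacing Step 3 by $v^{k+1}=v^k+\log(p^k/l)$ would give the IPOT iteration [21].

> **Algorithm 1:** CLIPPED SINKHORN$(C,r,l,T)$
>
> **Initialize:** $Y^0=rl^\top$ and $v^0=\frac12\mathbf 1$.
>
> **For** $k=0,\dots,T-1$:
>
> - **Step 1:** Rescale the rows of $\big(Y^k_{ij}\,e^{-\bar C_{ij}-v^k_j}\big)_{ij}$ to have sums $r$. Call the result $X^k$, and put $p^k=l(X^k)$.
> - **Step 2:** Rescale the columns: $Y^{k+1}_{ij}=X^k_{ij}\,l_j/p^k_j$.
> - **Step 3:** Set $v^{k+1}=\Pi_{[0,1]^n}\Big(v^k+\dfrac{p^k-l}{p^k+l}\Big)$.
>
> **Output:** $\hat X=\mathrm{Round}(\bar X)$, where $\bar X=\frac1T\sum_{k<T}X^k$.

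All the matrices $X^k$ and $Y^k$ are positive. Every $X^k$ has row sums $r$, and every $Y^k$ has column sums $l$.

### 3.1 Technical lemma

One Sinkhorn pass gains the term $2\chi$ that is lost in Lemma 2.2.

**Lemma 3.1.** *Each iteration of Algorithm 1 satisfies*

$$\langle\bar C,X^k-X^*\rangle+\langle p^k-l,v^k\rangle\le\rho(X^*,Y^k)-\rho(X^*,Y^{k+1})-2\chi(p^k,l).$$

*Proof.* By Step 1, $\bar C_{ij}+v^k_j=\alpha_i-\log(X^k_{ij}/Y^k_{ij})$ for some vector $\alpha$. Take the inner product with $X^k-X^*$. The rows of this matrix sum to zero, so $\alpha$ drops out:

$$\langle\bar C,X^k-X^*\rangle+\langle p^k-l,v^k\rangle=\Big\langle X^*,\log\frac{X^k}{Y^k}\Big\rangle-\Big\langle X^k,\log\frac{X^k}{Y^k}\Big\rangle.$$

By Step 2, and because $Y^k$ and $Y^{k+1}$ have equal mass,

$$\Big\langle X^*,\log\frac{X^k}{Y^k}\Big\rangle=\rho(X^*,Y^k)-\rho(X^*,Y^{k+1})+\Big\langle l,\log\frac{p^k}{l}\Big\rangle.$$

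Jensen's inequality for $t\log t$, applied in column $j$ with weights $Y^k_{ij}/l_j$, gives

$$\Big\langle X^k,\log\frac{X^k}{Y^k}\Big\rangle\ge\Big\langle p^k,\log\frac{p^k}{l}\Big\rangle.$$

It remains to check that $\langle p^k-l,\log(p^k/l)\rangle\ge2\chi(p^k,l)$. This holds term by term. For distinct $a,b>0$ we have $\frac{\log a-\log b}{a-b}\ge\frac2{a+b}$, since the mean of the convex function $1/t$ over an interval is at least its value at the midpoint. □

### 3.2 Main results

**Theorem 3.2.** *For every $T\ge1$, Algorithm 1 returns a transportation plan $\hat X$ with*

$$\langle C,\hat X\rangle-\langle C,X^*\rangle\le\frac{\|C\|_\infty(\log n+1/4)}{T}.$$

*With $T=\lceil\|C\|_\infty(\log n+1/4)/\varepsilon\rceil$, it therefore achieves (2) in*

$$\mathcal O\left(\frac{n^2\|C\|_\infty\log n}{\varepsilon}\right)$$

*arithmetic operations.*

*Proof.* Let $z_j=1$ if $l_j(\bar X)>l_j$, and $z_j=0$ otherwise. Define

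$$\Phi_k:=\rho(X^*,Y^k)+|z-v^k|_l^2\ \ge\ 0.$$

By (3), $\Phi_0\le\log n+1/4$. Apply Lemma 2.2 with $(\lambda,p,q)=(v^k,p^k,l)$ and add Lemma 3.1. The $\chi$ terms cancel, leaving

$$\langle\bar C,X^k-X^*\rangle+\langle p^k-l,z\rangle\le\Phi_k-\Phi_{k+1}.$$

Averaging over $k<T$ gives

$$\langle\bar C,\bar X-X^*\rangle+\sum_j(l_j(\bar X)-l_j)_+\le\frac{\log n+1/4}{T}.$$

Since $r(\bar X)=r$, Lemma 2.1 shows that the left side is at least $\langle\bar C,\hat X-X^*\rangle$. Each iteration, and the final rounding, takes $\mathcal O(n^2)$ operations. □

The bounds in (1) presuppose a normalization of the cost. Multiplying $C$ and $\varepsilon$ by $t\to0$ leaves the problem unchanged but multiplies both bounds by $\sqrt t$. We use $\|C\|_\infty\ge1$, although any fixed positive lower bound would do.

**Corollary 3.3.** *For $\varepsilon\in(0,1)$ and $\|C\|_\infty\ge1$, Algorithm 1 finds a transportation plan satisfying (2) within both operation counts in (1).*

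*Proof.* Apply Theorem 3.2 together with $\sqrt{\log n}\le n^{1/3}$. □

## 4 Clipped Greenkhorn: An Accelerated Greedy Algorithm

We now obtain the same complexity with greedy updates. A *line* is a row or a column. We index the $2n$ lines by $s$, and write $q=(r,l)$ for their target sums. Each line has a price, and the price vector $\lambda=(u,v)$ lies in $\Lambda=[-1,0]^n\times[0,1]^n$.

> **Algorithm 2:** CLIPPED GREENKHORN$(C,r,l,T)$
>
> **Initialize:** $Y^0=rl^\top$, with $\lambda^0$ the center of $\Lambda$.
>
> **For** $k=0,\dots,T-1$:
>
> - **Step 1:** Set $X^k_{ij}=Y^k_{ij}\,e^{-(\bar C_{ij}+u^k_i+v^k_j)/16}$ and $p^k=(r(X^k),l(X^k))$.
> - **Step 2:** Starting from $X^k$, repeat the following $2n$ times. Among the lines not yet chosen in this round, choose one whose current sum $m_s$ maximizes $\rho(q_s,m_s)$, and rescale it to have sum $q_s$. Call the final matrix $Y^{k+1}$.
> - **Step 3:** Set $\lambda^{k+1}=\Pi_\Lambda\Big(\lambda^k+\dfrac{p^k-q}{p^k+q}\Big)$.
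>
> **Output:** $\hat X=\mathrm{Round}(\bar X)$, where $\bar X=\frac1T\sum_{k<T}X^k$.

Choosing a line, rescaling it and updating all line sums takes $\mathcal O(n)$ operations. A round therefore takes $\mathcal O(n^2)$.

### 4.1 Technical lemma

The following estimate holds for any order of the lines.

**Lemma 4.1.** *Each round of Algorithm 2 satisfies*

$$\chi(p^k,q)\le8\big[\rho(X^*,X^k)-\rho(X^*,Y^{k+1})\big].$$

*Proof.* Write $p=p^k$, and let $m_s$ be the sum of line $s$ just before it is rescaled. That rescaling decreases $\rho(X^*,\cdot)$ by

$$m_s-q_s+q_s\log(q_s/m_s)\ge(\sqrt{m_s}-\sqrt{q_s})^2,$$

where we used $\log t\le t-1$ at $t=\sqrt{m_s/q_s}$. Hence the bracket in the statement is at least $D:=\|\sqrt m-\sqrt q\|^2$.

Now follow the square roots of the matrix entries. When line $s$ is rescaled, the squares of their changes sum to exactly $(\sqrt{m_s}-\sqrt{q_s})^2$. Each entry is rescaled twice in the round. If $d_{ij}$ is the change in its square root on the first occasion, then $\sum_{ij}d_{ij}^2\le D$.

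By the reverse triangle inequality, $(\sqrt{p_s}-\sqrt{m_s})^2$ is at most the sum of $d_{ij}^2$ over those entries of line $s$ whose other line was chosen earlier. Each entry is counted for exactly one $s$, so $\|\sqrt p-\sqrt m\|^2\le D$. Thus $\|\sqrt p-\sqrt q\|^2\le4D$. Finally, $(\sqrt{p_s}+\sqrt{q_s})^2\le2(p_s+q_s)$ gives

$$\chi(p,q)\le2\|\sqrt p-\sqrt q\|^2\le8D.\qquad\square$$

### 4.2 Main result

**Theorem 4.2.** *For every $T\ge1$, Algorithm 2 returns a transportation plan $\hat X$ with*

$$\langle C,\hat X\rangle-\langle C,X^*\rangle\le\frac{\|C\|_\infty(16\log n+1/2)}{T}.$$

*It therefore achieves (2) in $\mathcal O(n^2\|C\|_\infty\log(n)/\varepsilon)$ operations, and Corollary 3.3 holds for it as well.*

*Proof.* Put $M_{ij}=\bar C_{ij}+u^k_i+v^k_j$. Step 1 and $e^t\ge1+t$ give $Y^k_{ij}-X^k_{ij}\ge X^k_{ij}M_{ij}/16$. Consequently,

$$16\big[\rho(X^*,Y^k)-\rho(X^*,X^k)\big]\ge\langle M,X^k-X^*\rangle=\langle\bar C,X^k-X^*\rangle+\langle p^k-q,\lambda^k\rangle.$$

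Let $z\in\Lambda$ equal $-1$ on rows with $r_i(\bar X)<r_i$, equal $1$ on columns with $l_j(\bar X)>l_j$, and vanish elsewhere. Define $\Phi_k:=16\rho(X^*,Y^k)+|z-\lambda^k|_q^2\ge0$. The last display and Lemmas 2.2 and 4.1 give

$$\langle\bar C,X^k-X^*\rangle+\langle p^k-q,z\rangle\le\Phi_k-\Phi_{k+1}.$$

By Lemma 2.1, the average of the left side over $k<T$ is at least $\langle\bar C,\hat X-X^*\rangle$. By (3), the average of the right side is at most $\Phi_0/T\le(16\log n+1/2)/T$. □

## 5 Conclusion

A bounded price update accelerates both alternating and greedy scaling to $\mathcal O(n^2\|C\|_\infty\log(n)/\varepsilon)$ operations. In each case, the entropy decrease from scaling pays for the error of the price update. Our guarantees concern the rounded average of the iterates and the unregularized problem. We have not addressed the last iterate, or the regularized problem with a fixed regularization parameter.

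## A A Counterexample for the Original Algorithms

We first recall the Randkhorn iteration [16, Algorithm 1]. Let $\eta=\varepsilon/(4\log n)$ and $\varepsilon'=\varepsilon/(8\|C\|_\infty)$. Let $\tilde r,\tilde l$ be the marginals after mixing in the uniform distribution with weight $\varepsilon'/8$. For $w=(u,v)$, set

$$B(w)_{ij}=e^{u_i+v_j-C_{ij}/\eta},\qquad f(w)=\sum_{ij}B(w)_{ij}-\langle u,\tilde r\rangle-\langle v,\tilde l\rangle.$$

The weights obey $\theta_k^{-1}=\frac12+(\frac14+\theta_{k-1}^{-2})^{1/2}$, so $\theta_k=\Theta(1/(k+1))$ for fixed $\theta_0$. Starting from $w^0=\tilde w^0=0$, iteration $k$ does the following.

- It forms $\bar w^k=(1-\theta_k)w^k+\theta_k\tilde w^k$.
- It obtains $w^{k+1}$ from $\bar w^k$ by minimizing $f$ over the block, $u$ or $v$, that gives the larger decrease. Ties go to $u$.
- It updates one block of $\tilde w^k$ by subtracting that block of $\nabla f(\bar w^k)/(8\theta_k\eta)$. A fair coin $\xi^k$ selects $u$ if $\xi^k=0$, and $v$ otherwise.

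Let $e_k$ be the $\ell_1$ marginal error of $B(w^k)$. Algorithm 2 of [16] iterates until $\mathbb E e_k\le\varepsilon'/2$. The first phase of hybrid Sinkhorn [16, Algorithm 5] iterates until $\mathbb Ef(w^k)-\min f\le n^{1/3}\varepsilon'$. For fixed $n$ and $C$, the claimed iteration counts are $\mathcal O(\varepsilon^{-3/2})$ and $\mathcal O(\varepsilon^{-1})$, respectively.

**Proposition A.1.** *Take $n=2$, $C=\mathbf 1\mathbf 1^\top$ and $r=l=(3/4,1/4)$. Take $\theta_0=1/100$, the admissible value used in the experiments of [16]. As $\varepsilon\to0$, the two stopping rules require $\Omega(\varepsilon^{-2})$ and $\Omega(\varepsilon^{-3/2})$ iterations, respectively.*

*Proof.* Write $\pi=\tilde r=\tilde l\to(3/4,1/4)$ and $\beta=\log(\pi_1/\pi_2)$. Define $a=u_1-u_2-\beta$ and $b=v_1-v_2-\beta$, and likewise for the barred and tilded iterates.

Since $B(w)$ has rank one, $(a^{k+1},b^{k+1})$ is either $(0,\bar b^k)$ or $(\bar a^k,0)$. The matrix $B(w^{k+1})$ has mass one. Its row sums have ratio $e^{\beta+a^{k+1}}$, and its column sums have ratio $e^{\beta+b^{k+1}}$. Hence

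$$e_{k+1}=\Omega\big(\min\{1,|\bar a^k|,|\bar b^k|\}\big),\qquad f(w^{k+1})-\min f\ge e_{k+1}^2/2.\tag{4}$$

For the second bound, correcting the other marginal $p$ would decrease $f$ by $\rho(\pi,p)$. This is at least $\|\pi-p\|_1^2/2$ by Pinsker's inequality.

We work on the event $(\xi^0,\xi^1,\xi^2)=(0,0,1)$, which has probability $1/8$. We use the entrywise identity $B(\bar w^k)=B(w^k)^{1-\theta_k}B(\tilde w^k)^{\theta_k}$.

*Iteration $0$.* Here $\bar a^0=\bar b^0=-\beta$, and the blocks tie. Thus $B(w^1)_{ij}=\pi_i/2$, $\tilde u^1=(12.5\,\pi+o(1))/\eta$ and $\tilde v^1=0$.

*Iteration $1$.* Here $\bar a^1=\Theta(1/\eta)$ and $\bar b^1=-\beta$. Row $i$ of $B(\bar w^1)$ has sum $e^{(\kappa_i+o(1))/\eta}$, where $(\kappa_1,\kappa_2)=\theta_1(67/8,17/8)$. The gradient step therefore overshoots to $\tilde u^2_i=-e^{(\kappa_i+o(1))/\eta}$, while $\tilde v^2=0$.

*Iterations $2\le k\le\eta^{-2}$.* A coordinate of $\tilde w$ rises by at most $1/(8\theta_k\eta)$ per iteration, and so by $\mathcal O(\eta^{-5})$ in total. Hence $\tilde u^k_i+\tilde v^k_j\le-e^{\Omega(1/\eta)}$ throughout. Since $B(w^k)\le1$ entrywise, we get $B(\bar w^k)=o(1)$ uniformly in this range. Each gradient step thus adds $(\pi+o(1))/(8\theta_k\eta)$ to the selected block. It follows that

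$$\tilde a^k\le-e^{\Omega(1/\eta)}\quad(k\ge2),\qquad\tilde b^2=-\beta,\qquad\tilde b^k\ge\tilde b^3=\Omega(1/\eta)\quad(k\ge3).$$

As $a^2=\mathcal O(1/\eta)$, we have $\bar a^2\le-1$. By induction, $a^k\le0$ and $\bar a^k\le\theta_k\tilde a^k\le-1$ for $k\ge3$.

As $b^2\in\{0,-\beta\}$, we have $-\beta\le\bar b^2\le-\theta_2\beta$, and then $\bar b^3=\Omega(1/\eta)$. By induction, $b^k\ge0$ and $\bar b^k\ge\theta_k\tilde b^k=\Omega(1/(k\eta))$ for $k\ge4$.

Both quantities in (4) are always nonnegative, so taking expectations loses at most a factor of $8$. For $1\le k\le\eta^{-2}$ we obtain

$$\mathbb Ee_k=\Omega\big(\min\{1,(k\varepsilon)^{-1}\}\big),\qquad\mathbb Ef(w^k)-\min f=\Omega\big(\min\{1,(k\varepsilon)^{-2}\}\big).$$

Neither rule stops at $k=0$, where $e_0\to2$ and the gap tends to infinity. Both stopping thresholds are $\Theta(\varepsilon)$, which gives the two lower bounds. □
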